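# Instance-Optimal Offline Learning in Linear Markov Games: Exact Constants and the Value of Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for offline zero-sum Markov games return Markov policies. Since a Markov equilibrium always exists, this restriction looks harmless. We show that it can cost a factor of order $H$, the horizon, in sample size. For finite linear Markov games with uniform feature coverage and unique stage equilibria, we determine the exact local minimax constant of the duality gap, both for Markov outputs and for history-dependent outputs. Each constant is the largest gain available to an opponent who knows the estimation error but must appear to play the equilibrium. In the Markov case the opponent must match the equilibrium's one-step marginals. With memory, the opponent must match the law of the whole trajectory. The ratio of the two constants can be of order $\sqrt H$, and it is never larger up to a logarithmic factor. A calibrated bonus attains both constants, whereas elliptical bonuses can miss them by an arbitrarily large factor.

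## 1 Introduction

In offline reinforcement learning, a policy is computed from $K$ logged trajectories and then deployed. In a two-player zero-sum Markov game (MG), the deployed policy is judged against a best response in the true game. Every estimation error is therefore available to the opponent.

For linear MGs, Xiong et al. (2023) bound the duality gap in terms of a variance-weighted covariance matrix and prove a matching minimax lower bound. In their hard instances, however, the min-player affects neither rewards nor transitions. Their lower bound thus measures the difficulty of a single-agent problem. It does not test the choices that are specific to games, including the choice to output Markov policies.

That choice matters because an opponent who exploits an estimation error also reveals it, and a policy with memory can respond. This leads to our question:

> *What is the smallest duality gap attainable in a given game, and how much of it is due to the output being Markov?*

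Our contributions are as follows.

- **Exact constants.** We identify the local minimax constants $\mathsf T^{\rm mar}$ and $\mathsf T^{\rm his}$ for Markov and history-dependent outputs. One algorithmic template attains both (Theorems 1 and 2).
- **The value of memory.** In a family of games with two states and two actions per player, memory achieves gap $1/(4\sqrt{HK})$, while Markov outputs incur $\Omega(1/\sqrt K)$. This holds for every $K$ (Theorem 3). The factor $\sqrt H$ is the largest possible ratio of the two constants, up to a logarithm (Theorem 4).
- **Consequences for pessimism.** Both constants are bounded using equilibrium play alone, with an entropy term in place of $\sqrt d$ (Theorem 5). The nearly minimax optimal algorithm of Xiong et al. can exceed even $\mathsf T^{\rm mar}$ by an arbitrary factor (Theorem 6).

### 1.1 Related Work

**Offline MGs.** Cui and Du (2022) and Zhong et al. (2022) show that coverage of unilateral deviations is needed in the worst case. Yan et al. (2022) and Xiong et al. (2023) obtain nearly minimax rates for tabular and linear games, and the former single out instance-dependent bounds as a challenge. Zhang et al. (2023) give upper bounds that discount poor deviations. Zhang et al. (2026) and Chen et al. (2026) study KL-regularized games, which have a different loss.

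**Instance-dependent bounds.** The closest work is Maiti et al. (2023). They characterize adaptive sample complexity up to logarithms in $2\times2$ matrix games, with partial results for $n\times2$ games. One of their algorithms also perturbs the empirical matrix. We are not aware of earlier exact constants for MGs, or of a statistical separation between Markov and history-dependent outputs in offline zero-sum MGs.

**Memory under uncertainty.** Memory is known to help in robust and Bayesian MDPs (Wiesemann et al., 2013; Ghosh et al., 2022). Our mechanism comes from repeated games with incomplete information, where private information is worth only $O(\sqrt H)$ beyond the limit value over $H$ rounds (Blackwell, 1956; Mertens and Zamir, 1976; Aumann and Maschler, 1995).

**Borrowed tools.** We use the local asymptotic framework of Hájek and Le Cam (van der Vaart, 1998). Shifting an efficient estimator under asymmetric loss is classical (Takagi, 1994). The one-step case of Lemma 1 is the duality between discrete choice and optimal transport (Galichon and Salanié, 2022).

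## 2 Offline Linear Markov Game

**Notations.** We write $z=(x,a,b)$ and $\|v\|_\Lambda=\sqrt{v^\top\Lambda v}$. A policy in place of an action denotes an average, as in $f(s,\pi,b)=\sum_a\pi_h(a|s)f(s,a,b)$. The standard normal density is $\mathfrak n$.

**Markov game.** The spaces $\mathcal S,\mathcal A,\mathcal B$ are finite, and $x_1$ has a known law $\rho$. The deterministic rewards $r_h(z)\in[0,1]$ and the kernels $P_h(x'|z)=\phi(z)^\top\mu_h(x')$ are linear in a known feature $\phi(z)\in\mathbb R^d$. The Nash values satisfy
$$V^*_{H+1}=0,\qquad Q_h^*=r_h+P_hV_{h+1}^*,\qquad V_h^*(x)=\operatorname{val}Q_h^*(x,\cdot,\cdot).$$
The kernel $P_H$ plays no role and is ignored.

**Policies.** A policy of class $\bullet\in\{{\rm mar},{\rm his}\}$ chooses its action distribution from an *information state* $s_h$. For class mar, $s_h=x_h$. For class his, $s_h=(x_1,a_1,b_1,\dots,x_h)$. We write $x$ for the current state in $s$, and $s'$ for the information state that follows $(s,a,b,x')$.

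With $J$ denoting the expected return, the duality gap is
$$\operatorname{Gap}(\pi,\nu)=\max_{\pi'}J(\pi',\nu)-\min_{\nu'}J(\pi,\nu').$$
The responses range over all history-dependent policies. For Markov $\pi,\nu$, this is the usual gap.

**Offline data.** We observe $K$ independent trajectories from a fixed Markov behavior policy. The law of $z_h$ is $d_h^b$.

**Assumption 1** (as in Xiong et al., 2023). $\kappa=\min_h\lambda_{\min}(\mathbb E_{d_h^b}[\phi\phi^\top])>0$.

**Assumption 2.** Every matrix game $Q_h^*(x,\cdot,\cdot)$ has a unique equilibrium $(\pi_h^*(\cdot|x),\nu_h^*(\cdot|x))$.

Matrices with a unique equilibrium form an open dense set (Bohnenblust et al., 1950). Both assumptions are in force throughout. We write $\mathbb E_*$ for expectation under $(\pi^*,\nu^*)$.

**Local neighborhoods.** Fix a game $M$. Let $\mathcal F_h$ be the polytope of linear kernels $P'$ such that $P'(x'|z)=0$ whenever $d_h^b(z)>0$ and $P_h(x'|z)=0$. These kernels produce no data that are impossible under $M$.

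Let $\mathcal N_K(R)$ consist of the games with the same $\phi,r,\rho$ as $M$ and with kernels $P'_h\in\mathcal F_h$ satisfying $\|P'_h-P_h\|_\infty\le R/\sqrt K$. We keep the rewards fixed because they can be recovered exactly once the observed features span $\mathbb R^d$.

## 3 Preliminaries and Technical Challenges

**The existing guarantee.** Define
$$\bar\Sigma_h^*=\mathbb E_{d_h^b}\Big[\frac{\phi\phi^\top}{\max\{1,\operatorname{Var}_hV_{h+1}^*\}}\Big].$$
For large $K$, Theorem 5 of Xiong et al. (2023) bounds the gap of their algorithm LinPMVI-ADV+, with high probability, by
$$\tilde O\big(\sqrt{d/K}\big)\Big(\max_\nu\sum_h\mathbb E_{\pi^*,\nu}\|\phi(z_h)\|_{\bar\Sigma_h^{*-1}}+\max_\pi\sum_h\mathbb E_{\pi,\nu^*}\|\phi(z_h)\|_{\bar\Sigma_h^{*-1}}\Big).\tag{1}$$

**Deficits.** The gap is the sum of the max-player's exploitability
$$L(\pi)=\mathbb E_\rho V_1^*-\min_\nu J(\pi,\nu)$$
and the analogous quantity for the min-player. We analyze $L$. Exchanging the players and replacing $r$ by $1-r$ handles the other term.

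Define the *deficit* $D_h(\pi;s,b)=V_h^*(x)-Q_h^*(x,\pi,b)$. Telescoping and the optimality of $\nu^*$ give
$$L(\pi)=\max_\nu\sum_h\mathbb E_{\pi,\nu}D_h(\pi;s_h,b_h),\qquad D_h(\pi;s,\nu^*)\ge0.\tag{2}$$

**Challenges.** By (2), a bonus cannot make all deficits negative. It can only move deficit among the opponent's actions. The best allocation cannot be found state by state, because the opponent also controls which states are reached. Finally, a lower bound must cover outputs that behave arbitrarily off the equilibrium path.

## 4 Undetectable Informed Opponents

**The efficient noise.** Let $U_h=\operatorname{span}(\mathcal F_h-P_h)$ and $\mathcal E_h=\{(z,x'):d_h^b(z)P_h(x'|z)>0\}$. Equip $U_h$ with the Fisher inner product
$$\langle u,v\rangle_h=\sum_{(z,x')\in\mathcal E_h}\frac{d_h^b(z)}{P_h(x'|z)}\,u(x'|z)\,v(x'|z).\tag{3}$$
This is positive definite. Indeed, an element of norm zero vanishes at every sampled $z$, and the sampled features span $\mathbb R^d$.

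Let $Z=(Z_h)$ be standard Gaussian in $U=\bigoplus_{h<H}U_h$. Define $\xi_h\in\mathbb R^d$ by
$$\phi(z)^\top\xi_h=\sum_{x'}Z_h(x'|z)V_{h+1}^*(x'),\qquad \xi_H=0.$$
Thus $\xi_h/\sqrt K$ is the limiting error of an efficient estimate of the Bellman backup. Its covariance is at most $\bar\Sigma_h^{*-1}/K$ (Lemma 5).

**Definition 1.** An *informed min-player* is a random policy, jointly distributed with $\xi$ and drawn before play, that plays against $\pi^*$ in $M$. It is *$\bullet$-undetectable* if, for every $h$, the unconditional law of $(s_h,b_h)$ equals its law under $(\pi^*,\nu^*)$. Set
$$\mathsf T_1^\bullet=\sup_{\bullet\text{-undetectable}}\ \mathbb E\sum_h\phi(z_h)^\top\xi_h .$$
Define $\mathsf T_2^\bullet$ by exchanging the players, and put $\mathsf T^\bullet=\mathsf T_1^\bullet+\mathsf T_2^\bullet$.

Matching the law of the history is the stronger requirement, so $\mathsf T^{\rm his}\le\mathsf T^{\rm mar}$.

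**The dual problem.** Consider arrays $g=(g_h(s,b))$ with the Euclidean pairing. Let
$$q_h^\nu(s,b)=\mathbb P_{\pi^*,\nu}(s_h=s,b_h=b),\qquad q^*=q^{\nu^*}.$$
Let $\mathcal V$ be the set of policies of class $\bullet$ that use only actions in $\mathcal B_h(x)=\operatorname{supp}\nu_h^*(\cdot|x)$. The set $\mathcal Q=\{q^\nu:\nu\in\mathcal V\}$ is the occupancy polytope of an MDP. Define
$$\ell(g)=\max_{q\in\mathcal Q}\langle q-q^*,g\rangle,\qquad (\Psi u)_h(s,b)=(u_hV_{h+1}^*)(x,\pi^*,b),\qquad G=\Psi Z.$$
The function $\ell$ is nonnegative, Lipschitz and positively homogeneous.

**Lemma 1.** $\mathsf T_1^\bullet=\inf_cF(c)$, where $F(c)=\mathbb E\,\ell(G-c)$.

The array $c$ is a Lagrange multiplier for undetectability. We use it as the bonus.

## 5 Calibrate the Bonus

We estimate the kernels by Neyman's minimum chi-square method. Given counts $N_h(z)$ and $N_h(z,x')$ from $n$ trajectories, put $\tilde P_h(x'|z)=N_h(z,x')/N_h(z)$. Define $\widehat{\mathcal F}_h$ and an empirical version of (3) by substituting $N_h(z)/n$ for $d_h^b$ and $\tilde P_h$ for $P_h$.

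The procedure $\textsf{Fit}$ solves for the rewards. It returns the point $\widehat P_h$ of the affine hull of $\widehat{\mathcal F}_h$ that is closest to $\tilde P_h$ in the empirical norm.

> **Algorithm 1: Calibrated minimax value iteration for class $\bullet$**
>
> 1. Split the data into $\mathcal D'$, of size $\lceil\sqrt K\rceil$, and the remainder $\mathcal D$.
> 2. Run $\textsf{Fit}(\mathcal D')$, project each kernel row onto the simplex, and solve the resulting game. Use it to form plug-in versions $\check\ell,\check\Psi$ of $\ell,\Psi$.
> 3. Draw independent standard Gaussians $\check Z^1,\dots,\check Z^K$ for the empirical inner product of $\mathcal D'$. Choose
> $$\hat c\in\arg\min_{\|c\|_\infty\le\log K}\frac1K\sum_j\check\ell(\check\Psi\check Z^j-c).$$
> 4. Run $\textsf{Fit}(\mathcal D)$. Starting from $\widehat V_{H+1}=0$, compute for $h=H,\dots,1$
> $$\widehat Q_h(s,a,b)=r_h(z)-\frac{\hat c_h(s,b)}{\sqrt K}+\sum_{x'}\widehat P_h(x'|z)\widehat V_{h+1}(s').$$
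> Let $\widehat V_h(s)$ be the value of this matrix game and $\widehat\pi_h(\cdot|s)$ a maximin strategy.
> 5. Compute $\widehat\nu$ in the same way with the players exchanged.

If step 2 or 3 is undefined, set $\hat c=0$. If step 4 is undefined, return any policy.

Step 3 is a linear program, because each term $\check\ell$ is the optimal value of an MDP minus a linear function. For Markov outputs, the algorithm is polynomial in $|\mathcal S|,|\mathcal A|,|\mathcal B|,d,H,K$. For history-dependent outputs, it is exponential in $H$.

**Theorem 1 (Upper bound).** For either class and every $R$, Algorithm 1 satisfies
$$\lim_{K\to\infty}\ \sup_{M'\in\mathcal N_K(R)}\Big|\sqrt K\,\mathbb E_{M'}\operatorname{Gap}_{M'}(\widehat\pi,\widehat\nu)-\mathsf T^\bullet(M)\Big|=0.$$

**Interpretation of the result.** At first order, the bonus is tuned so that the opponent's best response, averaged over datasets, looks like equilibrium play. A Markov bonus can enforce this only for the pairs $(x_h,b_h)$. A bonus with memory enforces it for whole trajectories. If the equilibrium is pure, then $\mathcal Q$ is a single point and both constants vanish.

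No algorithm does better, even one that is told $M$.

**Theorem 2 (Lower bound).** Every sequence of possibly randomized algorithms with outputs of class $\bullet$ satisfies
$$\lim_{R\to\infty}\liminf_{K\to\infty}\ \sup_{M'\in\mathcal N_K(R)}\sqrt K\,\mathbb E_{M'}\operatorname{Gap}_{M'}(\widehat\pi,\widehat\nu)\ge\mathsf T^\bullet(M).$$

## 6 Leverage the Opponent's Past Actions

Fix $H\ge4$ and $\theta\in[-1,1]$. The game $M_\theta$ has $\mathcal S=\mathcal A=\mathcal B=\{\pm1\}$ and one-hot features. The initial state and the behavior policy are uniform.

| Step | Reward | Next state |
|---|---|---|
| $h\le H-2$ | $(1+ab)/2$ | $b$ with probability $1/H$, otherwise $x$ |
| $H-1$ | $(2+a+b)/4$ | $x$ with probability $(1+\theta)/2$, otherwise $-x$ |
| $H$ | $(4+2x+a+b)/8$ | none |

These games satisfy both assumptions, with $d=8$ and $\kappa=1/8$.

**Theorem 3 (Separation at every sample size).** For every $K\ge1$, every algorithm with Markov outputs satisfies
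$$\sup_\theta\mathbb E_\theta\operatorname{Gap}\ge\frac{3}{128\sqrt K}.$$
There is an algorithm whose output keeps one real number of memory and satisfies
$$\sup_\theta\mathbb E_\theta\operatorname{Gap}\le\frac1{4\sqrt{HK}}.$$

The second algorithm starts from an offline estimate of $\theta$ and updates it by gradient steps on the opponent's actions. All these updates occur before the only transition that depends on $\theta$. The improvement therefore comes entirely from watching the opponent.

The next theorem shows that the separation persists when all transitions are unknown, and that it is essentially the largest possible.

**Theorem 4 (The value of memory).** Let $q_{\min}$ be the smallest positive value of $\mathbb P_{\pi^*,\nu^*}(z_h=z)$ over $h$ and $z$. Then
$$\mathsf T^{\rm his}\le\mathsf T^{\rm mar}\le4\sqrt{H\log(1/q_{\min})}\;\mathsf T^{\rm his}.$$
The game $M_0$ has $q_{\min}=1/8$, $\mathsf T^{\rm mar}\ge1/7$ and $\mathsf T^{\rm his}\le1/(2\sqrt H)$.

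## 7 Extensions

### 7.1 A Bound without Unilateral Deviations

Let $\operatorname{Ent}_h=\mathbb E_*\log(1/\nu_h^*(b_h|x_h))$, which is at most $\log|\mathcal B|$.

**Theorem 5.** We have
$$\mathsf T_1^{\rm mar}\le\sum_h\sqrt{2(\operatorname{Ent}_h+\log d)\;\mathbb E_*\|\phi(x_h,\pi^*,b_h)\|^2_{\bar\Sigma_h^{*-1}}}$$
and
$$\mathsf T_1^{\rm mar}\le\big(\sqrt d+\sqrt{2\log H}\big)\max_\nu\sum_h\mathbb E_{\pi^*,\nu}\|\phi(z_h)\|_{\bar\Sigma_h^{*-1}}.$$
The symmetric bounds hold for $\mathsf T_2^{\rm mar}$.

**Compared to (1).** The second inequality shows that our constants are never of larger order than (1). The first has no maximum over deviations, averages the learner's own action inside the norm, and replaces $d$ by an entropy. It uses a quadratic mean where (1) uses a mean. There is no conflict with the worst-case necessity of unilateral coverage, since coverage of deviations still affects how large $K$ must be.

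### 7.2 Elliptical Bonuses Are Not Instance-Optimal

**Theorem 6.** For every $C>0$ there is a game with $H=2$, $d=8$ and $\kappa=1/8$ on which LinPMVI-ADV+ satisfies
$$\liminf_K\sqrt K\,\mathbb E\operatorname{Gap}\ge C\,\mathsf T^{\rm mar}>0.$$
This holds for every fixed regularizer and every bonus multiplier $0\le\beta\le\operatorname{polylog}K$.

In this game all actions are equally uncertain, so an elliptical bonus is constant at first order. The optimal bonus is larger on the action that the opponent rarely plays.

## 8 Conclusion

We determined the exact first-order difficulty of offline equilibrium learning with and without memory, and found that memory can save a factor of order $H$ in samples. The general characterization is asymptotic and requires finite spaces and unique stage equilibria. Three questions remain open: whether $\mathsf T^{\rm his}$ can be attained in time polynomial in $H$, what happens when equilibria are not unique, and how large the ratio can be when $q_{\min}$ is exponentially small.

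## A Auxiliary Lemmas

In Appendices A–C, constants in $O(\cdot)$ may depend on $M$, the behavior policy, the class and $R$. They do not depend on $K$ or on the policy being evaluated.

**Proof of Lemma 1.** An informed min-player induces a random occupancy array $\mathbf q$ and gains $\mathbb E\langle\mathbf q,G\rangle$. It is undetectable exactly when $\mathbb E\mathbf q=q^*$. In that case $\mathbf q$ vanishes almost surely wherever $q^*$ does. The policy $\nu_h(b|s)\propto\mathbf q_h(s,b)$ reproduces $\mathbf q$, so $\mathbf q\in\mathcal Q$. Conversely, every random element of $\mathcal Q$ arises from an informed player. Replacing $\mathbf q$ by $\mathbb E[\mathbf q|G]$, we may take it to be a function of $G$.

The $\mathcal Q$-valued functions of $G$ form a convex, weakly compact subset of $L^2$. Hence the set $\mathcal K$ of pairs $(\mathbb E\mathbf q-q^*,\mathbb E\langle\mathbf q,G\rangle)$ is convex and compact. Since $\mathbb EG=0$,
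$$F(c)=\max_{(y,t)\in\mathcal K}\,(t-\langle c,y\rangle).$$
The minimax theorem gives $\inf_cF(c)=\max\{t:(0,t)\in\mathcal K\}=\mathsf T_1^\bullet$. ∎

**Lemma 2 (Matrix games).** Let $Q$ have value $v$ and a unique equilibrium $(p^*,n^*)$. There is $\gamma>0$ such that the following statements hold, together with their versions for the other player.

(a) $v-\min_bQ(p,b)\ge\gamma\|p-p^*\|_1$ for every mixed strategy $p$.

(b) $Q(p^*,b)\ge v+\gamma$ for every $b\notin\operatorname{supp}n^*$.

(c) For small $\Delta$, every equilibrium of $Q+\Delta$ is within $O(\|\Delta\|)$ of $(p^*,n^*)$ and has the same supports. Moreover, $\operatorname{val}(Q+\Delta)=v+\Delta(p^*,n^*)+O(\|\Delta\|^2)$.

*Proof.* A convex piecewise linear function on a polytope grows at least linearly away from a unique minimizer, which gives (a).

Part (b) is strict complementarity (Bohnenblust et al., 1950): an action that is a best reply to every optimal strategy of the opponent is used by some optimal strategy.

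For (c), let $(p,n)$ be an equilibrium of $Q+\Delta$. Both strategies are $2\|\Delta\|_\infty$-optimal in $Q$, so (a) gives closeness. Closeness shows that the supports cannot shrink, and (b) shows that they cannot grow. Finally,
$$v+\Delta(p^*,n)\le\operatorname{val}(Q+\Delta)\le v+\Delta(p,n^*),$$
which gives the expansion. ∎

For an array $g$, set $W_{H+1}=0$ and
$$W_h(s,b)=g_h(s,b)+\mathbb E\big[W_{h+1}(s',\nu^*)\mid s,\ a\sim\pi^*,\ b\big].$$
Define the advantage $(\mathsf Ag)_h(s,b)=W_h(s,b)-W_h(s,\nu^*)$. Telescoping gives, for every $\nu$,
$$\langle q^\nu,\mathsf Ag\rangle=\langle q^\nu-q^*,g\rangle,\qquad(\mathsf Ag)_h(s,\nu^*)=0.\tag{4}$$

For any signed perturbation $u$ of the kernels and any array $c$, define backwards from $V_{H+1}^{u,c}=0$
$$Q_h^{u,c}(s,a,b)=r_h(z)-c_h(s,b)+\sum_{x'}(P_h+u_h)(x'|z)V_{h+1}^{u,c}(s').$$
Here $V_h^{u,c}(s)=\operatorname{val}Q_h^{u,c}(s,\cdot,\cdot)$. Put $D_h^{u,c}(\pi;s,b)=V_h^{u,c}(s)-Q_h^{u,c}(s,\pi,b)$. When $P+u$ is a kernel, let $L_u$ denote exploitability in that game. Then (2) holds there with $D^{u,0}$ and that game's equilibrium.

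**Lemma 3 (Linearization).** Let $\|u\|,\|c\|\le\epsilon$ with $\epsilon$ small. Then $Q^{u,c}-Q^*=O(\epsilon)$. At every $(h,s)$ where $\|\pi_h(\cdot|s)-\pi_h^*(\cdot|x)\|_1=O(\epsilon)$,
$$D_h^{u,c}(\pi;s,b)=D_h(\pi;s,b)-[\mathsf A(\Psi u-c)]_h(s,b)+O(\epsilon^2).$$

*Proof.* Put $\Delta_h=Q_h^{u,c}-Q_h^*$. Then
$$\Delta_h=u_hV_{h+1}^*-c_h+(P_h+u_h)(V_{h+1}^{u,c}-V_{h+1}^*).$$
Backward induction and Lemma 2(c) give $\Delta_h=O(\epsilon)$ and
$$V_h^{u,c}(s)-V_h^*(x)=\Delta_h(s,\pi^*,\nu^*)+O(\epsilon^2).$$
Consequently $\Delta_h(s,\pi^*,b)=W_h(s,b)+O(\epsilon^2)$, where $W$ is computed from $g=\Psi u-c$. Also, $\Delta_h(s,\pi,b)=\Delta_h(s,\pi^*,b)+O(\epsilon^2)$. Substituting into the definition of $D^{u,c}$ proves the claim. ∎

**Lemma 4 (Estimator).** Run $\textsf{Fit}$ on $n\in[\sqrt K,K]$ trajectories from $M'\in\mathcal N_K(R)$, and put $\delta_n=\sqrt{\log n/n}$. For large $K$, there is an event of probability $1-O(n^{-2})$ on which:

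- the rewards are recovered and $\widehat{\mathcal F}_h=\mathcal F_h$;
- the empirical weights in (3) have error $O(\delta_n)$;
- $\widehat P-P'=O(\delta_n)$ and $\widehat P-P'=Y/\sqrt n+O(\delta_n^2)$.

Here $Y$ is a random vector with $\|Y\|=O(\sqrt n)$ surely. It converges to $Z$ in Wasserstein-1 distance, uniformly in $M'$.

*Proof.* Take the event that all frequencies $N_h(z)/n$ and $N_h(z,x')/n$ are within $\delta_n$ of their means, and apply Hoeffding's inequality. For large $K$, the data have the same support under $M'$ and $M$, and the means differ by $O(K^{-1/2})$. On the event, the observed pairs are therefore exactly $\mathcal E_h$. This proves the first two items.

The normal equations say that $\widehat P_h-P_h'$ and $\tilde P_h-P_h'$ have the same empirical inner product with every $v\in U_h$. Thus $\widehat P_h-P_h'=O(\delta_n)$. Replace the weights by $d_h^b/P_h$ in the first inner product and by $N_h(z)/(nP_h)$ in the second. Each replacement costs $O(\delta_n^2)$. We obtain the expansion with $Y=n^{-1/2}\sum_\tau\zeta^\tau$, where $\zeta_h^\tau\in U_h$ is defined by
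$$\langle\zeta_h^\tau,v\rangle_h=\frac{v(x_{h+1}^\tau|z_h^\tau)}{P_h(x_{h+1}^\tau|z_h^\tau)}-\mathbb E_{M'}\Big[\frac{v(x_{h+1}^\tau|z_h^\tau)}{P_h(x_{h+1}^\tau|z_h^\tau)}\,\Big|\,z_h^\tau\Big].$$

The vectors $\zeta^\tau$ are bounded and i.i.d., and their components are martingale differences in $h$. Under $M$, their covariance is the identity by (3). Under $M'$, it tends to the identity. Lindeberg's theorem applies along every sequence of games $M'$, and bounded second moments upgrade weak convergence to Wasserstein-1 convergence. ∎

**Lemma 5 (Covariance).** We have $\operatorname{Cov}(\xi_h)\preceq\bar\Sigma_h^{*-1}$. For one-hot features, the coordinates $\xi_h(z)$ are independent with variances $[\operatorname{Var}_hV_{h+1}^*](z)/d_h^b(z)$.

*Proof.* Define $B:U_h\to\mathbb R^d$ by $\phi^\top Bu=uV_{h+1}^*$, so that $\xi_h=BZ_h$. The rows of $u$ sum to zero. For a sampled $z$, Cauchy–Schwarz therefore gives
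$$(uV_{h+1}^*)(z)^2\le[\operatorname{Var}_hV_{h+1}^*](z)\sum_{x':P_h(x'|z)>0}\frac{u(x'|z)^2}{P_h(x'|z)}.$$
Hence $\bar\Sigma_h^{*1/2}B$ has operator norm at most one, which proves the first claim.

For one-hot features, $U_h$ is an orthogonal sum over $z$. Equality holds above for $u(x'|z)\propto P_h(x'|z)\big(V_{h+1}^*(x')-P_hV_{h+1}^*(z)\big)$, which gives the variances. ∎

The last lemma is a selection-bias bound of the kind used by Russo and Zou (2016).

**Lemma 6.** Let $X\sim N(0,\sigma^2)$, and let $0\le Y\le\bar q$ have mean $q>0$. For any dependence between $X$ and $Y$,
$$\mathbb E[XY]\le q\sigma\sqrt{2\log(\bar q/q)}.$$

*Proof.* Jensen's inequality gives $e^{t\mathbb E[XY]/q}\le\mathbb E[Ye^{tX}]/q\le(\bar q/q)e^{t^2\sigma^2/2}$. Optimize over $t>0$. ∎

## B Proof of Theorem 1

**Step 1: the loss of a given bonus.** Let the true kernel be $P+u$. Let $\pi$ be maximin for $Q^{v,c}$, where $\|u\|,\|v\|,\|c\|\le\epsilon$ and $\epsilon$ is small. We claim that
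$$L_u(\pi)=\ell(\Psi(v-u)-c)+O(\epsilon^2).\tag{5}$$

By Lemma 2(c), $\pi$ is within $O(\epsilon)$ of $\pi^*$ everywhere, and $D_h^{v,c}(\pi;s,b)=0$ for $b\in\mathcal B_h(x)$. Applying Lemma 3 to $(v,c)$ and to $(u,0)$ gives, for these $b$,
$$D_h^{u,0}(\pi;s,b)=[\mathsf A(\Psi(v-u)-c)]_h(s,b)+O(\epsilon^2).$$
For every other $b$, Lemma 2(b) gives $D_h^{u,0}\le-\gamma+O(\epsilon)$.

All optimal continuation values in the maximization (2) are therefore $O(\epsilon)$, and an optimal $\nu$ lies in $\mathcal V$. For $\nu\in\mathcal V$, the law of $(s_h,b_h)$ under $(P+u,\pi,\nu)$ is within $O(\epsilon)$ of $q_h^\nu$, and the relevant deficits are $O(\epsilon)$. Now (4) gives (5).

**Step 2: the learned bonus is asymptotically optimal.** Apply Lemma 4 to $\mathcal D'$. With probability $1-O(1/K)$, the pilot kernel and inner product are within $O(K^{-1/5})$ of those of $M$. By Lemmas 2 and 3, so are the pilot values and equilibrium, and the supports are correct. Thus
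$$|\check\ell(g)-\ell(g)|=O(K^{-1/5}\|g\|).$$
We can also couple the draws with i.i.d. copies $Z^j$ of $Z$ so that $\|\check\Psi\check Z^j-\Psi Z^j\|=O(K^{-1/5}\|Z^j\|)$.

The variance of $\ell(G-c)$ is bounded uniformly in $c$, since $\ell$ is Lipschitz. The box $\|c\|_\infty\le\log K$ has a $(1/\log K)$-net of polylogarithmic size. Apply Chebyshev's inequality on this net and to $K^{-1}\sum_j\|Z^j\|$. With probability $1-O(K^{-1/2})$, the objective in step 3 of the algorithm is then uniformly within $o(1)$ of $F$.

Since $F(\hat c)=O(\log K)$ surely, Lemma 1 gives $\mathbb EF(\hat c)\to\mathsf T_1^\bullet$.

**Step 3: conclusion.** Apply Lemma 4 to $\mathcal D$. On its event, use (5) with $u=P'-P$, $v=\widehat P-P$, $c=\hat c/\sqrt K$ and $\epsilon=O(\log K/\sqrt K)$. This gives
$$\sqrt K L_u(\widehat\pi)=\ell(\Psi Y-\hat c)+o(1).$$
Off the event, which has probability $O(K^{-2})$, both sides are $O(\sqrt K)$.

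The vector $Y$ is independent of $\hat c$, and the maps $y\mapsto\ell(\Psi y-c)$ share a Lipschitz constant. Hence
$$\sqrt K\,\mathbb EL_u(\widehat\pi)=\mathbb EF(\hat c)+o(1)\to\mathsf T_1^\bullet,$$
uniformly in $M'$. Adding the other player's term proves the theorem. ∎

## C Proof of Theorem 2

**Step 1: reduction for an arbitrary policy.** Suppose that $P+u$ is a kernel, $\|u\|\le\epsilon$ and $L_u(\pi)\le\epsilon$, with $\epsilon$ small. We claim that
$$L_u(\pi)\ge\ell(D(\pi)-\Psi u)-O(\epsilon^2).\tag{6}$$
The array $D(\pi)$ is computed in $M$, so it does not depend on $u$.

Returns are Lipschitz in the kernel, so $L_0(\pi)=O(\epsilon)$. In (2), let the opponent follow $\nu^*$ except at one step $h$, where it maximizes the deficit. Lemma 2(a) gives
$$\gamma\,\mathbb E_{\pi,\nu^*}\|\pi_h(\cdot|s_h)-\pi_h^*(\cdot|x_h)\|_1\le L_0(\pi).$$
Summing over $h$ shows that the trajectory laws of $(\pi,\nu^*)$ and $(\pi^*,\nu^*)$ are $O(\epsilon)$ apart in total variation. The expectation above is therefore also $O(\epsilon)$ under $\mathbb E_*$.

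Call $(h,s)$ *on-path* if equilibrium play reaches it with positive probability. There are finitely many such pairs, so $\pi$ is within $O(\epsilon)$ of $\pi^*$ at each of them.

Fix $\nu\in\mathcal V$. In $M$, the pair $(\pi^*,\nu)$ stays on-path. Let $\nu'$ agree with $\nu$ on-path, and with an equilibrium policy of the game $P+u$ elsewhere. Evaluate (2) in that game at $\nu'$. The off-path terms are nonnegative. On-path, Lemma 3 applies and the relevant deficits are $O(\epsilon)$. The law of $(s_h,b_h)$ is within $O(\epsilon)$ of $q_h^\nu$. Thus
$$L_u(\pi)\ge\langle q^\nu,D(\pi)-\mathsf A\Psi u\rangle-O(\epsilon^2).$$
By (4), the inner product equals
$$\langle q^\nu-q^*,D(\pi)-\Psi u\rangle+\langle q^*,D(\pi)\rangle.$$
The last term is nonnegative by (2). Maximizing over $\nu$ proves (6).

**Step 2: a local prior.** If $U=\{0\}$, the constant is zero and there is nothing to prove. Otherwise, the tangent cone of the polytope $\prod_h\mathcal F_h$ at $P$ has nonempty interior in $U$. It therefore contains a closed ball $\mathsf B$ of any prescribed radius $t>1$. For some $R$ and all large $K$, the kernels $P+u/\sqrt K$ with $u\in\mathsf B$ define games in $\mathcal N_K(R)$. Put the uniform prior on $\mathsf B$.

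The likelihood ratio with respect to $M$ is
$$\prod_{\tau,h}\Big(1+\frac{u_h(x_{h+1}^\tau|z_h^\tau)}{\sqrt K\,P_h(x_{h+1}^\tau|z_h^\tau)}\Big)=\exp\big(\langle u,S_K\rangle-\|u\|^2/2+o_P(1)\big),$$
uniformly on $\mathsf B$, where $S_K\Rightarrow Z$ under $M$. This follows from Taylor expansion, the law of large numbers and the central limit theorem, with norms given by (3).

Fix $T>0$ and let $\ell_T=\min\{\ell,T\}$. Uniformly over $\pi$ and $u\in\mathsf B$,
$$\sqrt K L_{u/\sqrt K}(\pi)\ge\ell_T(\sqrt KD(\pi)-\Psi u)-o(1).$$
This is trivial when the left side exceeds $T$, and it follows from (6) otherwise.

Define the continuous nonnegative function
$$\Xi(y)=\inf_g\frac1{|\mathsf B|}\int_{\mathsf B}\ell_T(g-\Psi u)\,e^{\langle u,y\rangle-\|u\|^2/2}\,du.$$
Change measure to $M$ and apply Fatou's lemma. The lower limit of the Bayes risk of $\sqrt KL$ is at least
$$\mathbb E\,\Xi(Z)=\frac1{|\mathsf B|}\int_U\inf_g\int_{\mathsf B}\ell_T(g-\Psi u)\,\mathfrak n(y-u)\,du\,dy.$$
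Restrict $y$ to the concentric ball of radius $t-\sqrt t$, and write $g-\Psi u=\Psi(y-u)-(\Psi y-g)$. We obtain
$$\mathbb E\,\Xi(Z)\ge(1-t^{-1/2})^{\dim U}\Big(\inf_c\mathbb E\,\ell_T(G-c)-T\,\mathbb P(\|Z\|>\sqrt t)\Big).\tag{7}$$

**Step 3: removing the truncation.** We have $|\ell(G-c)-\ell(-c)|\le C\|Z\|$ for some constant $C$. If $\ell(-c)\le T/2$, then
$$\mathbb E\,\ell_T(G-c)\ge F(c)-\mathbb E(C\|Z\|-T/2)_+.$$
Otherwise, $\mathbb E\,\ell_T(G-c)\ge T/2-C\,\mathbb E\|Z\|$. Hence the infimum in (7) tends to $\inf F=\mathsf T_1^\bullet$ as $T\to\infty$.

The same prior works for the min-player, so the two Bayes risks add. Let $t\to\infty$ and then $T\to\infty$. ∎

## D Proofs for the Value of Memory

### D.1 Proof of Theorem 3

Put $n=H-2$, $p=1/H$ and $w_h=p(1-p)^{n-h}/4$. Then $\sum_{h\le n}w_h^2\le1/(16H)$.

The last two steps have the strict saddle point $(a,b)=(1,-1)$, and
$$V_H^*(x)=\tfrac12+\tfrac x4,\qquad V_{H-1}^*(x)=1+\tfrac{\theta x}4.$$
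For $h\le n$, backward induction shows that the coefficient of $x$ in $V_{h+1}^*$ is $\theta(1-p)^{n-h}/4$, and
$$Q_h^*(x,a,b)=V_h^*(x)+b\,(a/2+\theta w_h).$$
The unique stage equilibrium has $\mathbb Ea=-2\theta w_h$ and $\mathbb Eb=0$. A policy with mean action $\alpha$ has deficit
$$-b\,(\alpha/2+\theta w_h).\tag{8}$$

**With memory.** The policy $\nu^*$ does not depend on $\theta$, so output it for the min-player.

For the max-player, set $y_1=K^{-1}\sum_\tau x_{H-1}^\tau x_H^\tau$. Then $\mathbb E(y_1-\theta)^2\le1/K$. At step $h\le n$, play with mean action $-2w_hy_h$. After observing $b_h$, let $y_{h+1}$ be the projection of $y_h-\eta w_hb_h$ onto $[-1,1]$. At the last two steps, play $a=1$, whose deficits are nonpositive.

By (8), the deficit at step $h\le n$ is $w_hb_h(y_h-\theta)$. As in Zinkevich (2003),
$$(y_{h+1}-\theta)^2\le(y_h-\theta)^2-2\eta w_hb_h(y_h-\theta)+\eta^2w_h^2.$$
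For every sequence of opposing actions, the total deficit is therefore at most
$$\frac{(y_1-\theta)^2}{2\eta}+\frac{\eta}{32H}.$$
Take $\eta=4\sqrt{H/K}$. By (2), the expected gap is at most $1/(4\sqrt{HK})$.

**Without memory.** Define $m_1=0$ and $m_{h+1}=(1-2p)m_h+p$. For $\sigma\in\{\pm1\}$, let $\nu^\sigma$ act as follows at step $h\le n$:

- if $x_h\ne\sigma$, play $\sigma$;
- if $x_h=\sigma$, play $\sigma$ with probability $1/(1+m_h)$, and $-\sigma$ otherwise.

At the last two steps, it plays $-1$.

Suppose that $\mathbb E[\sigma x_h]=m_h$. Then $\mathbb P(b_h=x_h)=1/2$ and $\mathbb E[\sigma b_h]=1-m_h$. Consequently
$$\mathbb E[\sigma x_{h+1}]=(1-p)m_h+p(1-m_h)=m_{h+1}.$$
By induction these identities hold for all $h\le n$. Unrolling the recursion gives
$$4\sum_{h\le n}w_h\,\mathbb E[\sigma b_h]=m_{n+1}=\tfrac12\big(1-(1+2/n)^{-n}\big)\ge\tfrac38.\tag{9}$$
If $\sigma$ is uniform, sign symmetry and $\mathbb P(b_h=x_h)=1/2$ show that $(x_h,b_h)$ is uniform on $\{\pm1\}^2$.

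Fix a Markov policy $\pi$ with mean actions $\alpha_h(x)$. Play $\nu^\sigma$ against it in $M_{-\sigma t}$, and average over $\sigma$. For $h\le n$, the law of $(x_h,b_h)$ depends on neither $\theta$ nor $\pi$. The terms $b_h\alpha_h(x_h)$ in (8) therefore average to zero. By (2) and (9), the exploitabilities of $\pi$ in $M_t$ and $M_{-t}$ average at least $3t/32$.

The two data laws have Hellinger affinity $(1-t^2)^{K/2}$. Their total variation distance is thus at most $\sqrt{1-(1-t^2)^K}\le t\sqrt K$. Integrating against the minimum of the two laws shows that the average risk is at least $(3t/32)(1-t\sqrt K)$. Take $t=1/(2\sqrt K)$. ∎

### D.2 Proof of Theorem 4

**The general bound.** The entry $(\mathsf AG)_h(s,b)$ is a centered Gaussian that depends on $s$ only through $x$. Let $\sigma_h(x,b)$ be its standard deviation, and put $S=\sum_h\mathbb E_*\sigma_h(x_h,b_h)$.

By (4) and $\mathbb EG=0$, any informed min-player gains $\mathbb E\langle\mathbf q,\mathsf AG\rangle$. Apply Lemma 6 to each entry of a mar-undetectable $\mathbf q$, with $\bar q=1$. This gives
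$$\mathsf T_1^{\rm mar}\le S\sqrt{2\log(1/q_{\min})}.\tag{10}$$

We now construct a his-undetectable player. Write $\xi=H^{-1/2}\sum_{j=1}^H\xi^{(j)}$ with independent copies $\xi^{(j)}$ of $\xi$, and let $G^{(j)}$ be the corresponding arrays. At step $h$, the player uses only the $h$-th copy. With $e_b=\operatorname{sign}(\mathsf AG^{(h)})_h(x,b)$ and $\bar e=\sum_b\nu_h^*(b|x)e_b$, it plays
$$\nu_h(b|x)=\nu_h^*(b|x)\big(1+\tfrac12(e_b-\bar e)\big).$$
This is a probability vector, and by Gaussian symmetry its mean is $\nu_h^*(\cdot|x)$. Since $G^{(h)}$ is independent of the history $s_h$, the player is his-undetectable.

For $j\ne h$, the action $b_h$ has law $\nu_h^*(\cdot|x_h)$ given $(s_h,G^{(j)})$. By (4), $\mathbb E(\mathsf AG^{(j)})_h(x_h,b_h)=0$. For $j=h$, the second identity in (4) gives
$$\mathbb E(\mathsf AG^{(h)})_h(x_h,b_h)=\tfrac12\sum_{x,b}\mathbb P_{\pi^*,\nu^*}(x_h=x,b_h=b)\,\mathbb E|(\mathsf AG)_h(x,b)|=\mathfrak n(0)\,\mathbb E_*\sigma_h(x_h,b_h).$$
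Hence $\mathsf T_1^{\rm his}\ge\mathfrak n(0)S/\sqrt H$. Combine this with (10) and $\sqrt2/\mathfrak n(0)<4$, and repeat the argument for the other player.

**The game $M_0$.** Here $V_{h+1}^*$ is constant for $h\le n$. By Lemma 5, $\xi_h=0$ for $h\ne H-1$, and $\xi_{H-1}$ has independent $N(0,1/2)$ coordinates.

An undetectable player must use the saddle action at step $H-1$. Its gain is therefore $\frac12\mathbb E[g\,x_{H-1}]$, where
$$g=\xi_{H-1}(1,1,-1)-\xi_{H-1}(-1,1,-1)\sim N(0,1).$$
The max-player cannot influence the state, so $\mathsf T_2^\bullet=0$.

The player $\nu^{\operatorname{sign}g}$ from Appendix D.1 is mar-undetectable. By (9), it gains $\mathfrak n(0)\,m_{n+1}>1/7$.

For a his-undetectable player, $b_1,\dots,b_n$ are independent uniform signs. Its gain is
$$2\,\mathbb E\Big[g\sum_{h\le n}w_hb_h\Big]\le2\Big(\sum_{h\le n}w_h^2\Big)^{1/2}\le\frac1{2\sqrt H}.$$
Finally, equilibrium play makes $z_h$ uniform on eight triples for $h\le n$, and on two triples afterwards. Thus $q_{\min}=1/8$. ∎

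## E Proofs of the Extensions

### E.1 Proof of Theorem 5

Choose triples $z^1,\dots,z^d$ whose features have maximal absolute determinant, that is, a barycentric spanner (Awerbuch and Kleinberg, 2008). By Cramer's rule, every feature is a combination of these with coefficients in $[-1,1]$. Hence, for every $z$,
$$P_{h-1}(x|z)\le\bar q_h(x):=\sum_iP_{h-1}(x|z^i).$$
Put $\bar q_1=\rho$. Every occupancy array satisfies $q_h(x,b)\le\bar q_h(x)$, and $\sum_x\bar q_h(x)\le d$.

By Lemma 5, $G_h(x,b)$ has standard deviation at most $\|\phi(x,\pi^*,b)\|_{\bar\Sigma_h^{*-1}}$. Lemma 6 gives
$$\mathsf T_1^{\rm mar}\le\sum_h\mathbb E_*\Big[\|\phi(x_h,\pi^*,b_h)\|_{\bar\Sigma_h^{*-1}}\sqrt{2\log\frac{\bar q_h(x_h)}{q_h^*(x_h,b_h)}}\Big].$$
Write $q_h^*(x,b)=q_h^*(x)\nu_h^*(b|x)$. By Jensen's inequality, the logarithm has expectation at most $\operatorname{Ent}_h+\log d$. Cauchy–Schwarz proves the first bound.

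For the second, use $\phi^\top\xi_h\le\|\phi\|_{\bar\Sigma_h^{*-1}}\|\xi_h\|_{\bar\Sigma_h^*}$. By Lemma 5, $\|\xi_h\|_{\bar\Sigma_h^*}$ is a 1-Lipschitz function of $Z_h$ with mean at most $\sqrt d$. Gaussian concentration gives $\mathbb E\max_h\|\xi_h\|_{\bar\Sigma_h^*}\le\sqrt d+\sqrt{2\log H}$. ∎

### E.2 Proof of Theorem 6

Use the spaces, features, initial law and behavior policy of Section 6, with $H=2$. Let $P_1$ be uniform and, for $\varepsilon\in(0,1/2)$, set
$$r_1=\tfrac12+\tfrac12(\mathbf 1\{a=1\}-\varepsilon)(\mathbf 1\{b=1\}-\varepsilon),\qquad r_2=\frac{4+2x+a+b}8.$$
In the unique first-step equilibrium, each player chooses $1$ with probability $\varepsilon$.

**The optimal constant.** By Lemma 5, $\xi_1$ has independent $N(0,1/2)$ coordinates. Thus
$$G_1(x,1)-G_1(x,-1)\sim N(0,\sigma^2),\qquad\sigma^2=\varepsilon^2+(1-\varepsilon)^2.$$
Let $t_\varepsilon$ be the upper $\varepsilon$-quantile of $N(0,1)$. The best undetectable player chooses $b=1$ exactly when this difference exceeds $\sigma t_\varepsilon$. By symmetry between the players, $\mathsf T^{\rm mar}=2\sigma\,\mathfrak n(t_\varepsilon)$.

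**The risk of LinPMVI-ADV+.** Give the algorithm all $K$ trajectories for regression, and its auxiliary dataset for free. Its second-step values lie in $[0,1]$, so all its truncated variance estimates equal one. Every count is $K/8+O_P(\sqrt K)$. Hence every bonus equals $\beta\sqrt{8/K}+o_P(K^{-1/2})$, and the ridge bias is $O_P(1/K)$.

With probability tending to one, the algorithm finds the strict saddle point at step 2, and clipping affects neither the saddle entries nor step 1. Its pessimistic first-step matrix is then
$$Q_1^*+\Delta-2\beta\sqrt{8/K}+o_P(K^{-1/2}),\qquad\Delta=(\tilde P_1-P_1)V_2^*,$$
where $\sqrt K\Delta\Rightarrow\xi_1$.

The constant shift does not affect the policy. By Lemma 2(c), the policy equalizes the two columns of this matrix, and its true deficits are
$$\Delta(x,\pi^*,b)-\Delta(x,\pi^*,\nu^*)+o_P(K^{-1/2}).$$
Therefore $\sqrt KL(\widehat\pi)\Rightarrow\ell(G)$, whose mean is $\mathbb E\max_bG_1(x,b)=\sigma\,\mathfrak n(0)$. The same holds for the min-player. Fatou's lemma gives
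$$\liminf_K\frac{\sqrt K\,\mathbb E\operatorname{Gap}}{\mathsf T^{\rm mar}}\ge\frac{\mathfrak n(0)}{\mathfrak n(t_\varepsilon)}=e^{t_\varepsilon^2/2},$$
which tends to infinity as $\varepsilon\to0$. ∎
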